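# Dimension-Free Minimax Rates for Convex Minimization with Faster-than-Monte-Carlo Gradients

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $F=f+g$, where $f$ is convex with a Lipschitz gradient and $g$ is convex with a computable proximal operator. FISTA (Beck and Teboulle, 2009) minimizes $F$ up to $O(n^{-2})$ with $n$ exact gradients. When $\nabla f(\theta)$ is an integral, the relevant cost is the total number $N$ of evaluations of the integrand, and plain Monte Carlo gives the rate $N^{-1/2}$ (Lan, 2012). Aujol et al. (2019, Section 5) do better with the control functionals of Oates et al. (2017), whose root mean square error is $m^{-7/12}$ with $m$ samples. Up to logarithms, their rate is $N^{-14/25}$. This is slower than the rate $N^{-7/12}$ for a single integral. Is the loss due to the algorithm or to the problem?

In this paper, we show that the answer depends on a second exponent. Suppose that $m$ samples give an unbiased estimate of a gradient with error $m^{-\mathsf a}$, and an unbiased estimate of an increment $\nabla f(\theta)-\nabla f(\theta')$ with error $m^{-\mathsf b}\|\theta-\theta'\|$. For $\mathsf a>1/2$ and $0\le \mathsf b<2$, a nested version of FISTA has expected error $O(N^{-\beta})$, without logarithms and uniformly in the dimension, where

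$$\beta=\min\Big\{\mathsf a,\ \frac{4\mathsf a-\mathsf b}{3+2\mathsf a-2\mathsf b}\Big\}.\tag{1}$$

The main contribution is that this rate is minimax for integrands in the Sobolev space $W^s$ of the $q$-dimensional torus, for which $\mathsf a=1/2+s/q$. The upper and lower bounds agree up to constant factors in each of the following cases.

| Dependence of the integrand on $\theta$ | $\mathsf b$ | $\beta$ when $\mathsf a=7/12$ |
|---|---|---|
| no further condition | $0$ | $14/25$ |
| Lipschitz in mean square | $1/2$ | $11/19$ |
| Lipschitz in $W^r$, $0\le r<3q/2$ | $1/2+r/q$ | $7/12$ once $r\ge s$ |
| Lipschitz gradient of a convex function | $1$ | $7/12$ |

Thus $14/25$ is optimal without further information, and mean square Lipschitz continuity is enough to beat it. In these classes, minimization has the rate of one integral exactly when $\mathsf b\ge\mathsf a$. The lower bounds cover all adaptive randomized algorithms, in a dimension that grows polynomially with $N$.

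For $\mathsf b=0$, the upper bound follows from Lan (2012). Paing and Jacot (2026) obtain the same exponent in a different model, where deterministic accuracy has a price; in that regime their lower bound is the cost of one gradient and does not match. Quadrature has been combined with optimization by Liu and Owen (2021) and Martin and Nobile (2021), and the preprint arXiv:2612.30759 proves optimality of a gradient-reuse scheme by reduction to integration. Such a reduction cannot give an exponent below $\mathsf a$. The values $\mathsf b=1/2$ and $\mathsf b=1$ correspond to the complexities $m^{3/4}\varepsilon^{-1/2}$ and $m^{1/2}\varepsilon^{-1/2}$ for sums of $m$ functions (Allen-Zhu, 2017, 2018; Woodworth and Srebro, 2016; Zhou and Gu, 2019). To our knowledge, the upper bounds for general $\mathsf b>0$ and the matching lower bounds for integrals are new.

Section 2 introduces the nested algorithm and Section 3 gives its rates. Section 4 treats convex integrands. Section 5 contains the minimax theorem and returns to control functionals. The longer proofs are in Appendix A.

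## 2 Assumptions and Algorithm

We minimize $F=f+g$ on $\mathbb R^p$. Let $\Theta$ be the domain of $g$, $\overline F=F-\min F$, and $\mathrm{Prox}_{\mu,g}(w)=\operatorname{argmin}_z\{\mu g(z)+\frac12\|z-w\|^2\}$.

**H1.** *The function $g:\mathbb R^p\to[0,+\infty]$ is proper, convex and lower semi-continuous. The function $f$ is convex and $\nabla f$ is $L$-Lipschitz.*

**H2.** *The initial point $\theta_0\in\Theta$ is within distance $D$ of a minimizer $\theta_\star$.*

Cost is counted in units, a unit being a fixed number of evaluations of the integrand. Every draw uses fresh randomness.

**H3.** *There are $\sigma>0$ and $\mathsf a>1/2$ such that, for all $\theta\in\Theta$ and $m\ge1$, one can draw at cost $m$ an unbiased estimator $G_m(\theta)$ of $\nabla f(\theta)$ with mean square error at most $\sigma^2m^{-2\mathsf a}$.*

**H4.** *There is $\mathsf b\in(0,2)$ such that, for all $\theta,\theta'\in\Theta$ and $m\geq1$, one can draw at cost $m$ an unbiased estimator $R_m(\theta,\theta')$ of $\nabla f(\theta)-\nabla f(\theta')$ with mean square error at most $L^2m^{-2\mathsf b}\|\theta-\theta'\|^2$.*

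We write $\mathsf b=0$ when H4 is not assumed.

Call $\psi$ an *$\ell$-model* if it is convex, has an $\ell$-Lipschitz gradient and, when $\mathsf b>0$, comes with a sampler $R^\psi_m$ satisfying H4 with $(\psi,\ell)$ in place of $(f,L)$. For $\xi\in\Theta$, $0<t\le T$ and $\gamma\ge1$, the contracted function

$$\psi[\xi,t,T,\gamma](z)=\frac T\gamma\,\psi\Big(\xi+\frac tT(z-\xi)\Big)$$

is then an $(\ell t^2/T)$-model. Its sampler is $t/\gamma$ times that of $\psi$, called at the contracted points.

The following routine approximates a proximal step on $\psi+\mu g$ from $w$, given an estimate $v$ of $\nabla\psi(w)$. Set $K=\max\{1024,\lceil 32^{1/(2-\mathsf b)}\rceil\}$; constants are not optimized.

> **Routine** $\mathrm{Solve}_\ell(\psi,\mu,w,v)$, for an $\ell$-model $\psi$.
>
> If $\ell\le1/2$, return $(z,z)$ with $z=\mathrm{Prox}_{\mu,g}(w-v)$.
>
> Otherwise set $m=\lceil\ell^{1/\mathsf b}\rceil$, $\xi_0=z_0=w$, and
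> $$t_k=\frac{4k}{K(K+1)},\qquad T_k=\sum_{j=1}^kt_j,\qquad\gamma_k=1+\frac{T_k}2 .$$
> **For** $k=1,\dots,K$,
> $$w_k=\frac{\gamma_{k-1}z_{k-1}+t_kw/2}{\gamma_k},\qquad y_k=\xi_{k-1}+\frac{t_k}{T_k}(w_k-\xi_{k-1}),$$
> $$(\bar z_k,z_k)=\mathrm{Solve}_{8\ell/K^2}\Big(\psi[\xi_{k-1},t_k,T_k,\gamma_k],\ \frac{\mu t_k}{\gamma_k},\ w_k,\ \frac{t_k}{\gamma_k}\big(v+R_m^\psi(y_k,w)\big)\Big),$$
> $$\xi_k=\xi_{k-1}+\frac{t_k}{T_k}(\bar z_k-\xi_{k-1}).$$
> **Return** $(\xi_K,z_K)$.

Here $T_K=\gamma_K=2$ and $t_k^2/T_k\le8/K^2$, so the recursive call is legitimate. The main algorithm has its own weights and its own sequence $z_n$.

> **Input:** weights $t_n>0$, with sums $T_n=\sum_{j=1}^n t_j$, and integers $m_n\ge1$ such that
> $$2Lt_n^2\le T_nm_n^{\mathsf b}.\tag{2}$$
> **Initialisation:** $z_0=\theta_0$.
>
> **For** $n\ge1$, set $\vartheta_n=\theta_{n-1}+\frac{t_n}{T_n}(z_{n-1}-\theta_{n-1})$ and
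> $$(\bar z_n,z_n)=\mathrm{Solve}_{m_n^{\mathsf b}/2}\big(f[\theta_{n-1},t_n,T_n,1],\ t_n,\ z_{n-1},\ t_nG_{m_n}(\vartheta_n)\big),$$
> $$\theta_n=\theta_{n-1}+\frac{t_n}{T_n}(\bar z_n-\theta_{n-1}).$$

All points stay in $\Theta$. For $\mathsf b=0$, the routine is one proximal step and we recover a standard variant of stochastic FISTA.

The contraction comes from gradient sliding and contracting proximal methods (Lan, 2016; Doikov and Nesterov, 2020). The pull of $w_k$ towards $w$ is the stabilization of Fang et al. (2022). Nested increments appear in Heinrich and Sindambiwe (1999) for parametric integration, and in Zhou et al. (2018) for nonconvex sums.

## 3 Nested FISTA-based algorithms: rates of convergence

Condition (2) allows a step $m_n^{\mathsf b}$ times longer than that of FISTA. The next theorem, proved in Section A.2, shows that this only multiplies the cost of an iteration by a constant.

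**Theorem 1.** *Assume H1–H3, and either H4 or $\mathsf b=0$. Under (2), iteration $n$ costs at most $(4K+1)m_n$, and*

$$\mathbb E\,\overline F(\theta_n)\le\frac1{T_n}\Big(\frac{D^2}2+8\sigma^2\sum_{k=1}^nt_k^2m_k^{-2\mathsf a}\Big).$$

*If $\sum_kt_k^2m_k^{-2\mathsf a}<\infty$, then $\sup_nT_n\overline F(\theta_n)<\infty$ a.s.*

Define, with $m$ ranging over real numbers,

$$\mathcal R_N(\mathsf a,\mathsf b)=\min_{1\le m\le N}\Big\{\frac{LD^2m^{2-\mathsf b}}{N^2}+\frac{\sigma D\,m^{1/2-\mathsf a}}{\sqrt N}\Big\}.\tag{3}$$

For fixed $L,\sigma,D$, the two terms balance at $m\asymp N^{3/(3+2\mathsf a-2\mathsf b)}$. Taking the constraint $m\le N$ into account gives $\mathcal R_N\asymp N^{-\beta}$, with $\beta$ as in (1).

**Corollary 2** (of Theorem 1).

*(i) For every $N\ge1$, suitable parameters give $\mathbb E\overline F(\theta_n)\le C\,\mathcal R_N(\mathsf a,\mathsf b)$ at cost at most $CN$, where $C$ depends only on $\mathsf a,\mathsf b$.*

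*(ii) For every $\beta'<\beta$, there are sequences, depending only on $L,\mathsf a,\mathsf b,\beta'$, for which $\overline F(\theta_n)=O(N_n^{-\beta'})$ a.s., where $N_n$ is the cost of $n$ iterations.*

*Proof.* (i) Take $m_k=m$ and $t_k=\tau k$, with $\tau=\min\{m^{\mathsf b}/(4L),\,Dm^{\mathsf a}/(\sigma n^{3/2})\}$. Then (2) holds and

$$\mathbb E\overline F(\theta_n)\le\frac{17D^2}{\tau n^2}\le\frac{68LD^2}{m^{\mathsf b}n^2}+\frac{17\sigma D}{m^{\mathsf a}\sqrt n}.$$

Let $m$ be the minimizer in (3) rounded up, and let $n=\lceil N/m\rceil$.

(ii) H4 remains true when $\mathsf b$ is decreased, and $\beta$ is continuous in $\mathsf b$, so we may assume $\mathsf b<\mathsf a$. Take $m_k=\lceil k^{\mathsf c}\rceil$ and $t_k=k^{1+\mathsf{bc}}/(2L(2+\mathsf{bc}))$, which satisfy (2). The series converges if $\mathsf c>3/(2\mathsf a-2\mathsf b)$. Then $\overline F(\theta_n)=O(n^{-2-\mathsf{bc}})$ a.s. and $N_n=O(n^{1+\mathsf c})$. Finally, $(2+\mathsf{bc})/(1+\mathsf c)\to\beta$ as $\mathsf c$ decreases to this threshold. □

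## 4 Case of convex integrands

Convexity of the integrand can replace H4.

**H5.** *We have $\nabla f(\theta)=\int H(\theta,x)\,\pi(\mathrm dx)$ for a fixed distribution $\pi$ that can be sampled. Each $H(\cdot,x)$ is $L$-Lipschitz and is the gradient of a convex function on $\mathbb R^p$.*

We use a variation on the methods of Allen-Zhu (2017) and Lan et al. (2019), in which $G$ replaces the full gradient. Start from $z_0=\theta_0$ and $T_0=0$. Epoch $n$ has a weight $t=t_n$ and two integers $m=m_n$ and $M=M_n$.

Put $T_n=T_{n-1}+t$, $Y(\zeta)=(T_{n-1}\theta_{n-1}+t\zeta)/T_n$, $\gamma_j=1+j/m$ and $\zeta_0=z_{n-1}$. Draw $v=G_M(\theta_{n-1})$. For $j=1,\dots,m$, draw $X_j\sim\pi$ and set

$$y_j=Y(\zeta_{j-1}),\qquad v_j=v+H(y_j,X_j)-H(\theta_{n-1},X_j),$$

$$\zeta_j=\operatorname*{argmin}_\zeta\Big\{\frac tm\big(\langle v_j,\zeta\rangle+g(\zeta)\big)+\frac{\gamma_{j-1}}2\|\zeta-\zeta_{j-1}\|^2+\frac1{2m}\|\zeta-\zeta_0\|^2\Big\}.$$

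The epoch returns $z_n=\zeta_m$ and $\theta_n=Y(\bar\zeta)$, where $\bar\zeta=m^{-1}\sum_{j=1}^m\zeta_j$.

**Theorem 3.** *Assume H1–H3 and H5. For every $N\geq1$, suitable parameters give $\mathbb E\overline F(\theta_n)\le C\,\mathcal R_N(\mathsf a,1)$ at cost at most $CN$, where $C$ depends only on $\mathsf a$.*

The proof is in Section A.3.

## 5 Application to Monte Carlo approximations

**Case of Sobolev integrands.** For $h:\mathbb T^q\to\mathbb R^p$, let $\|h\|_s^2=\sum_{\omega\in\mathbb Z^q}(1+|\omega|^2)^s\|\hat h(\omega)\|^2$. Fix $s>0$ and set $\mathsf a=1/2+s/q$. Let $\mathcal C$ be the class of problems satisfying H1, H2 and, for all $\theta\in\Theta$,

$$\nabla f(\theta)=\int_{\mathbb T^q}H(\theta,x)\,\mathrm dx,\qquad\|H(\theta,\cdot)-\nabla f(\theta)\|_s\le\sigma .$$

We also consider two subclasses:

- $\mathcal C_r$, in which $\|H(\theta,\cdot)-H(\theta',\cdot)\|_r\le L\|\theta-\theta'\|$ on $\Theta$;
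- $\mathcal C_{\rm cvx}$, in which H5 holds with $\pi$ uniform.

An algorithm knows $g$, $\theta_0$ and the parameters of the class. It evaluates $H$ at $N$ points of $\mathbb R^p\times\mathbb T^q$, chosen adaptively and possibly at random, and returns $\hat\theta$. For a class $\mathcal D$, set

$$\mathcal E_N(\mathcal D)=\sup_{p\ge1}\ \inf_{\text{algorithms}}\ \sup_{\mathcal D}\ \mathbb E\,\overline F(\hat\theta).$$

**Theorem 4.** *Let $q\ge1$, $s>0$ and $0\le r<3q/2$. For all $L,\sigma,D>0$ and $N\ge N_0$,*

$$\mathcal E_N(\mathcal C)\asymp\mathcal R_N(\mathsf a,0),\qquad\mathcal E_N(\mathcal C_r)\asymp\mathcal R_N\big(\mathsf a,\tfrac12+\tfrac rq\big),\qquad\mathcal E_N(\mathcal C_{\rm cvx})\asymp\mathcal R_N(\mathsf a,1).$$

*The threshold $N_0$ and the implied constants depend only on $q,s,r$. The lower bounds hold in a dimension $p=O(N^6)$.*

The proof is in Section A.4. It also shows that $\mathcal E_N(\mathcal C_r)\gtrsim LD^2N^{-2}+\sigma DN^{-\mathsf a}$ for every $r\ge0$. The classes $\mathcal C_r$ decrease with $r$, so for $r\ge3q/2$ and fixed $L,\sigma,D$ we obtain the following.

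- If $\mathsf a<2$, the rate is $N^{-\mathsf a}$.
- If $\mathsf a\ge2$, the rate lies between $N^{-2}$ and $N^{-2+\varepsilon}$ for every $\varepsilon>0$. We do not determine the subpolynomial factor in this case.

Aujol et al. (2019) point out that fitting a control functional requires inverting a large matrix. The rule used for Theorem 4 is local, and each proximal step follows a draw. The upper bounds therefore need only $O(N)$ vector operations and proximal steps.

**Case of control functionals with a moving distribution.** Let $\nabla f(\theta)=\int H(\theta,x)\pi_\theta(\mathrm dx)$, where $\pi_\theta$ can be sampled and has a density proportional to $e^{-U(\theta,x)}$. As in Aujol et al. (2019), suppose that the bound of Oates et al. (2017) holds uniformly on $\Theta$. This is H3 with $\mathsf a=7/12$.

Assume that one may differentiate under the integral sign. Then $\nabla^2f(\theta)=\mathbb E J(\theta)$, where, for independent $X,X'\sim\pi_\theta$,

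$$J(\theta)=\partial_\theta H(\theta,X)-\tfrac12\big(H(\theta,X)-H(\theta,X')\big)\big(\nabla_\theta U(\theta,X)-\nabla_\theta U(\theta,X')\big)^{\!\top}.$$

Assume also that $\mathbb E\|J(\theta)u\|^2\le L^2\|u\|^2$ for all $u$ and all $\theta\in\Theta$. This holds, for $L$ large enough, for the negative log-likelihood of an exponential family with a bounded sufficient statistic.

If $\tau$ is uniform on $[0,1]$, then $J(\theta'+\tau(\theta-\theta'))(\theta-\theta')$ is an unbiased estimator of the increment, as in Shen et al. (2019). Averaging $m$ copies gives H4 with $\mathsf b=1/2$, with no coupling of the $\pi_\theta$ and no normalizing constant. Corollary 2 then improves $N^{-14/25}$ to $N^{-11/19}$. We do not claim a lower bound for a given Stein kernel.

## A Detailed proofs

We repeatedly use the following fact. If $z$ minimizes a $\gamma$-strongly convex function $h$, then

$$h(z)+\tfrac\gamma2\|u-z\|^2\le h(u)\quad\text{for all }u.\tag{4}$$

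Every computed point is obtained from finitely many draws by Lipschitz maps, and is therefore square integrable. By (4) and convexity, $g$ is integrable at these points. All the expectations in Sections A.1–A.3 are thus finite.

### A.1 Intermediate results

Say that $\mathrm{Solve}_\ell$ is *valid* if, for every $\ell$-model $\psi$, every $\mu>0$, all $w,u\in\Theta$ and every $v\in\mathbb R^p$, its output $(\bar z,z)$ satisfies

$$\mathbb E\Big[\Psi(\bar z)-\Psi(u)+\langle\eta,\bar z-u\rangle+\tfrac12\|z-u\|^2+\tfrac1{16}\|\bar z-w\|^2\Big]\le\tfrac12\|w-u\|^2,\tag{5}$$

where $\Psi=\psi+\mu g$ and $\eta=v-\nabla\psi(w)$. We show that this inequality reproduces itself through the recursion with the same constants. Write $\overline\Psi=\Psi-\Psi(u)$.

**Lemma 5.** *Let $\mathrm{Solve}_{\ell'}$ be valid and let $\psi$ be an $\ell$-model. Let $\xi,w,u\in\Theta$, $\gamma\ge1$ and $0<t\le T$ with $\ell t^2/T\le\ell'$. Let $\hat v$ be an unbiased estimator of $\nabla\psi(\xi+\frac tT(w-\xi))$ with mean square error at most $\varsigma^2$. Set*

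$$(\bar z,z)=\mathrm{Solve}_{\ell'}\big(\psi[\xi,t,T,\gamma],\mu t/\gamma,w,t\hat v/\gamma\big),\qquad\xi^+=\xi+\tfrac tT(\bar z-\xi).$$

*Then*

$$\mathbb E\Big[T\overline\Psi(\xi^+)+\tfrac\gamma2\|z-u\|^2+\tfrac1{32}\|\bar z-w\|^2\Big]\le(T-t)\overline\Psi(\xi)+\tfrac\gamma2\|w-u\|^2+8t^2\varsigma^2.$$

*Proof.* Let $\Phi=\psi[\xi,t,T,\gamma]+(\mu t/\gamma)g$. By convexity,

$$T\psi\big(\xi+\tfrac tT(u-\xi)\big)\le(T-t)\psi(\xi)+t\psi(u),\qquad tg(\bar z)\ge Tg(\xi^+)-(T-t)g(\xi).$$

Hence $\gamma(\Phi(\bar z)-\Phi(u))\ge T\overline\Psi(\xi^+)-(T-t)\overline\Psi(\xi)$.

Apply (5) to $\Phi$, conditionally on $\hat v$. Its error $\eta$ is centered and $\mathbb E\|\eta\|^2\le t^2\varsigma^2/\gamma^2$. Therefore

$$\mathbb E\langle\eta,\bar z-u\rangle=\mathbb E\langle\eta,\bar z-w\rangle\ge-8t^2\varsigma^2/\gamma^2-\tfrac1{32}\mathbb E\|\bar z-w\|^2.$$

Multiply by $\gamma$ and use $\gamma\ge1$. □

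**Proposition 6.** *If $\ell\le1/2$, then $\mathrm{Solve}_\ell$ is valid and costs nothing. If $\mathsf b\in(0,2)$, it is valid for every $\ell$ and costs at most $4K(2\ell)^{1/\mathsf b}$.*

*Proof.* Adding a linear function to $\psi$ changes neither its sampler nor the routine. We may thus assume $\eta=0$.

Let $\ell\le1/2$. By (4),

$$\langle v,z-u\rangle+\mu g(z)-\mu g(u)\le\tfrac12\big(\|w-u\|^2-\|z-u\|^2-\|z-w\|^2\big).$$

Also $\psi(z)-\psi(u)\le\langle v,z-u\rangle+\frac14\|z-w\|^2$. Together these give (5).

For $\ell>1/2$, we argue by induction on the depth of the recursion. Given the past, $v+R_m^\psi(y_k,w)$ is unbiased for $\nabla\psi(y_k)$. Its mean square error is at most $\|y_k-w\|^2$, because $m^{\mathsf b}\ge\ell$. Lemma 5 gives

$$\mathbb E\Big[T_k\overline\Psi(\xi_k)+\tfrac{\gamma_k}2\|z_k-u\|^2+\tfrac1{32}\|\bar z_k-w_k\|^2\Big]\le\mathbb E\Big[T_{k-1}\overline\Psi(\xi_{k-1})+\tfrac{\gamma_k}2\|w_k-u\|^2+8t_k^2\|y_k-w\|^2\Big].$$

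Since $\gamma_k=\gamma_{k-1}+t_k/2$, the definition of $w_k$ yields

$$\gamma_k\|w_k-u\|^2=\gamma_{k-1}\|z_{k-1}-u\|^2+\tfrac{t_k}2\|w-u\|^2-\tfrac{t_k\gamma_k}{2\gamma_{k-1}}\|w_k-w\|^2.$$

Set $S=\sum_{k=1}^Kt_k\big(\|\bar z_k-w_k\|^2+\|w_k-w\|^2\big)$. Sum over $k$, using $t_k\le1/8$ and $T_K=\gamma_K=2$:

$$\mathbb E\Big[2\overline\Psi(\xi_K)+\|z_K-u\|^2+\tfrac14S\Big]\le\|w-u\|^2+8\,\mathbb E\sum_kt_k^2\|y_k-w\|^2.\tag{6}$$

We have $T_ky_k=\sum_{j<k}t_j\bar z_j+t_kw_k$ and $2\xi_K=\sum_jt_j\bar z_j$. By Jensen's inequality,

$$T_k\|y_k-w\|^2\le2S,\qquad\|\xi_K-w\|^2\le S.$$

Since $t_k^2/T_k\le8/K^2$, the last term of (6) is at most $(128/K)\,\mathbb ES\le\mathbb ES/8$. Subtracting it and dividing by two proves (5).

For the cost, note that $m\le2(2\ell)^{1/\mathsf b}$ when $\ell>1/2$. The choice of $K$ ensures $K(8/K^2)^{1/\mathsf b}\le1/2$; this is where $\mathsf b<2$ is needed. By induction, the cost is at most

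$$Km+K\cdot4K\,(16\ell/K^2)^{1/\mathsf b}\le4K(2\ell)^{1/\mathsf b}.\qquad\square$$

### A.2 Proof of Theorem 1

The cost follows from Proposition 6 with $\ell=m_n^{\mathsf b}/2$. Set $V_n=T_n\overline F(\theta_n)+\frac12\|z_n-\theta_\star\|^2$, and let $\mathcal F_n$ be generated by the first $n$ iterations. By (2), Lemma 5 applies with $\psi=f$, $\mu=\gamma=1$ and $u=\theta_\star$. It gives

$$\mathbb E[V_n\mid\mathcal F_{n-1}]\le V_{n-1}+8\sigma^2t_n^2m_n^{-2\mathsf a}.$$

Since $V_0\le D^2/2$, summation proves the bound in expectation. If the series converges, $V_n+8\sigma^2\sum_{k>n}t_k^2m_k^{-2\mathsf a}$ is a non-negative supermartingale, hence a.s. bounded. □

### A.3 Proof of Theorem 3

**One epoch.** Write $\theta=\theta_{n-1}$, $u=\theta_\star$, and $B_j=f(\theta)-f(y_j)-\langle\nabla f(y_j),\theta-y_j\rangle\geq 0$. Decompose

$$v_j=\nabla f(y_j)+\eta+\epsilon_j,\qquad\eta=v-\nabla f(\theta).$$

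Given the past, $\epsilon_j$ is centered. Its conditional second moment is at most $2LB_j$. Indeed, a convex function $\phi$ with an $L$-Lipschitz gradient satisfies

$$\|\nabla\phi(\theta)-\nabla\phi(y)\|^2\le2L\big(\phi(\theta)-\phi(y)-\langle\nabla\phi(y),\theta-y\rangle\big),$$

and we integrate this inequality in $x$.

Assume

$$m_1=1,\qquad2Lt_1\le1,\qquad2Lt_n^2\le m_nT_{n-1}\quad(n\ge2).\tag{7}$$

Use smoothness at $y_j$, convexity, and the identity $t(y_j-\zeta_{j-1})=T_{n-1}(\theta-y_j)$. They give

$$T_nf(Y(\zeta_j))\le T_{n-1}(f(\theta)-B_j)+tf(u)+t\langle\nabla f(y_j),\zeta_j-u\rangle+\tfrac m4\|\zeta_j-\zeta_{j-1}\|^2.$$

By (4),

$$\tfrac tm\big(\langle v_j,\zeta_j-u\rangle+g(\zeta_j)-g(u)\big)\le\tfrac{\gamma_{j-1}}2\|\zeta_{j-1}-u\|^2-\tfrac{\gamma_j}2\|\zeta_j-u\|^2+\tfrac{\|\zeta_0-u\|^2-\|\zeta_j-\zeta_0\|^2}{2m}-\tfrac12\|\zeta_j-\zeta_{j-1}\|^2.$$

Divide the first inequality by $m$, add the second, and sum over $j$. Centering and Young's inequality bound the two error terms:

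$$-\tfrac tm\mathbb E\langle\epsilon_j,\zeta_j-u\rangle\le\tfrac{T_{n-1}}m\mathbb EB_j+\tfrac14\mathbb E\|\zeta_j-\zeta_{j-1}\|^2,$$

$$-t\,\mathbb E\langle\eta,\bar\zeta-u\rangle\le\tfrac{t^2}2\mathbb E\|\eta\|^2+\tfrac1{2m}\sum_j\mathbb E\|\zeta_j-\zeta_0\|^2.$$

The first bound uses (7) when $n\ge2$. When $n=1$, it holds because $y_1=\theta_0$, so that $\epsilon_1=0$.

Set $V_n=T_n\overline F(\theta_n)+\|z_n-\theta_\star\|^2$. Convexity of $f$ and $g$ now gives

$$\mathbb EV_n\le\mathbb EV_{n-1}+\tfrac12\sigma^2t_n^2M_n^{-2\mathsf a}.\tag{8}$$

**Choice of the parameters.** Fix $m=2^J$, an integer $I\ge1$ and $\tau\le1/(8L)$.

- For $n\le J$, take $m_n=2^{n-1}$, $t_n=\tau m_n$ and $M_n=\lceil m(m_n/m)^{1/(2\mathsf a)}\rceil$.
- For $n=J+k$ with $1\le k\le I$, take $m_n=M_n=m$ and $t_n=\tau mk$.

For $2\le n\le J+1$ we have $T_{n-1}\ge\tau m_n/2$. For $n=J+k$ with $k\ge2$ we have $T_{n-1}\ge\tau mk^2/4$. Thus (7) holds.

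The total cost is at most $CmI$. Moreover $T_{J+I}\ge\tau mI^2/2$ and $\sum_nt_n^2M_n^{-2\mathsf a}\le2\tau^2m^{2-2\mathsf a}I^3$. With $\tau=\min\{1/(8L),Dm^{\mathsf a-1}/(\sigma I^{3/2})\}$, inequality (8) gives

$$\mathbb E\overline F(\theta_{J+I})\le\frac{32LD^2}{mI^2}+\frac{4\sigma D}{m^{\mathsf a}\sqrt I}.$$

Round the minimizer in (3) down to a power of two, and take $I=\lceil N/m\rceil$. □

### A.4 Proof of Theorem 4

Constants $c,C>0$ depend only on $q,s,r$. Let $\mathsf b$ be the exponent attached to the class.

**Upper bounds.** The rule of Lemma 7 is unbiased and exact on constants. Applied to $H(\theta,\cdot)$, it gives H3 with $C\sigma$. In $\mathcal C_r$, applied to $H(\theta,\cdot)-H(\theta',\cdot)$, it gives H4 with $CL$. Use Corollary 2 or Theorem 3 with budget $\lfloor N/C\rfloor$. For $N\ge N_0$, this changes (3) by at most a constant factor.

**Lower bounds.** Let $P(m)$ and $Q(m)$ be the first and second terms in (3). The function $P$ is increasing and $Q$ is decreasing. According to whether they cross in $[1,N]$ or not, we get

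$$\mathcal R_N\le2\max\Big\{P(1),\ Q(N),\ \max_{1\le m\le N}\min\{P(m),Q(m)\}\Big\}.$$

We bound $\mathcal E_N$ below by a multiple of each of these three quantities. We combine the bumps of Bakhvalov (1959) with a direct sum of hard functions, as in Woodworth and Srebro (2016).

Let $m=\nu^q$, and split the torus into $m$ half-open cubes of side $1/\nu$, called cells. Fix a smooth probability density with compact support in $(0,1)^q$. Let $\varphi_i$ be its copy on cell $i$, with the same height, so that $\int\varphi_i=1/m$. For vectors $h_i$ and $\lambda\in\{s,r\}$,

$$\Big\|\sum_i\varphi_ih_i\Big\|_\lambda\le Cm^{\lambda/q-1/2}\Big(\sum_i\|h_i\|^2\Big)^{1/2}.\tag{9}$$

For integer orders, this follows from scaling and disjointness of the supports. The general case follows from $\|h\|_\lambda\le\|h\|_0^{1-\lambda/\kappa}\|h\|_\kappa^{\lambda/\kappa}$, with $\kappa>\lambda$ an integer.

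*The bound $\min\{P(m),Q(m)\}$.* Up to constants, it suffices to treat $m=\nu^q\le N$. Set

$$k=\lceil2N/m\rceil,\qquad\Delta=\frac D{4\sqrt{mk}},\qquad d=64Nk^4,$$

so that $2N\le mk\le3N$. Take $m$ copies $\psi^i=\psi_k^i$ of the function of Lemma 8, with its constants $\rho$ and $\delta$. Its vectors $u^i_j$ are drawn independently and uniformly on their unit spheres.

Write $\theta=(\theta^1,\dots,\theta^m)$, in dimension $p=mkd=O(N^6)$. Let $g=0$, $\theta_0=0$ and

$$f(\theta)=\frac\Gamma m\sum_i\psi^i(\theta^i),\qquad H(\theta,x)=\Gamma\sum_i\varphi_i(x)\nabla_\theta\big[\psi^i(\theta^i)\big],\qquad\Gamma=c\min\{\sigma m^{1/2-\mathsf a},L\rho m^{1-\mathsf b}\}.$$

For $c$ small enough, this problem belongs to the class:

- By Lemma 8(i), $\min f=0$ and the minimum is attained at a point of norm $D$.
- The gradient $\nabla f$ is $\Gamma/(m\rho)$-Lipschitz.
- By (9), $\|H(\theta,\cdot)-\nabla f(\theta)\|_s\le\|H(\theta,\cdot)\|_s\le C\Gamma m^{\mathsf a-1/2}$.
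- By (9), $\|H(\theta,\cdot)-H(\theta',\cdot)\|_r\le C\Gamma m^{r/q-1/2}\rho^{-1}\|\theta-\theta'\|$, as required for $\mathcal C_r$.
- Each $H(\cdot,x)$ is the gradient of a convex function and is $C\Gamma/\rho$-Lipschitz, as required for $\mathcal C_{\rm cvx}$.

Run the algorithm against a simulated oracle, which answers the $j$-th query in cell $i$ using $\psi^i_{\min(j,k)}$ instead of $\psi^i_k$. For $j\le k$, say that this query reveals $u^i_j$. Each answer depends only on the query and on the revealed vectors. Hence, given these vectors and the seed of the algorithm, the others remain independent and uniform.

Let $\mathcal A$ be the event that the inequality $|\langle u^i_l,\theta^i\rangle|\le\frac\delta2\|\theta^i\|$ holds

- at each query in cell $i$, for every $u^i_l$ not revealed before that query, and
- at the output, for every unrevealed $u^i_k$.

By Markov's inequality, each of these conditions fails with probability at most $4/(d\delta^2)=16k^3/d$. There are at most $Nk+m\le2Nk$ of them, so $\mathbb P(\mathcal A)\ge1/2$.

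On $\mathcal A$, Lemma 8(ii) shows by induction that the simulated run coincides with the true run. At most $N/k\le m/2$ cells receive $k$ queries or more. In every other cell, Lemma 8(iii) gives $\psi^i(\hat\theta^i)\ge\Delta/2$. Therefore

$$\mathbb E f(\hat\theta)\ge\Gamma\Delta/8\ge c\min\{P(m),Q(m)\}.$$

The same bound then holds for some fixed choice of the vectors.

*The bound $P(1)$.* Repeat the argument with $m=1$, $\varphi_1\equiv1$ and $\Gamma=L\rho$. Then $H=\nabla f$, so the problem belongs to every class. The error is at least $cLD^2/N^2$.

*The bound $Q(N)$.* Take $p=m=\nu^q\in[2N,CN]$ and $\theta_0=0$. Let $g$ be the indicator function of $[-D/\sqrt m,D/\sqrt m]^m$. Let $H(\theta,x)=\Gamma\sum_i\varphi_i(x)\chi_ie_i$, where $(e_i)$ is the canonical basis, the $\chi_i$ are independent random signs and $\Gamma=c\sigma m^{1/2-\mathsf a}$. By (9), this problem belongs to every class. For a feasible output,

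$$\overline F(\hat\theta)=\frac\Gamma m\sum_i\Big(\frac D{\sqrt m}+\chi_i\hat\theta_i\Big).$$

All terms are non-negative. At least $m/2$ cells are never queried, and their terms have conditional mean $D/\sqrt m$. The expected error is thus at least $\Gamma D/(2\sqrt m)\ge c\sigma DN^{-\mathsf a}$. □

### A.5 Technical lemmas

The first lemma is classical (Bakhvalov, 1959; Haber, 1969). We include a proof because we need its vector-valued form.

**Lemma 7.** *Fix an integer $\kappa\ge1$. For every $m\geq1$, there is an unbiased linear random quadrature rule on $\mathbb T^q$, exact on constants and with at most $(\kappa^q+1)m$ nodes, whose root mean square error is at most $Cm^{-1/2-\lambda/q}\|h\|_\lambda$ for all $\lambda\in[0,\kappa]$ and all $h:\mathbb T^q\to\mathbb R^p$. The constant depends only on $q$ and $\kappa$.*

*Proof.* Squared errors and squared norms add over coordinates, so we may take $p=1$.

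On the unit cube, draw $U$ and $V$ independently and uniformly. Let $\Pi h$ be the tensor polynomial interpolant of $h$ at the nodes $(i+U)/\kappa$, $i\in\{0,\dots,\kappa-1\}^q$. The rule $\int\Pi h+(h-\Pi h)(V)$ is unbiased and exact on polynomials of degree less than $\kappa$.

The Lagrange basis is bounded uniformly in $U$, and each node is uniform on a subcube. The variance is therefore at most $C\|h\|_{L^2}^2$. Now $h$ can be approximated in $L^2$ by a polynomial of degree less than $\kappa$, with error at most $C\|\nabla^\kappa h\|_{L^2}$ (Bramble and Hilbert, 1970). So the variance is also at most $C\|\nabla^\kappa h\|_{L^2}^2$.

Apply this rule independently on the $\nu^q$ cells, with $\nu=\lfloor m^{1/q}\rfloor$. By scaling, the root mean square error is at most

$$C\nu^{-q/2}\min\{\|h\|_0,\ \nu^{-\kappa}\|h\|_\kappa\}.$$

Use the first bound on the frequencies $|\omega|>\nu$ and the second on the others. Each part contributes at most $C\nu^{-q/2-\lambda}\|h\|_\lambda$. □

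The second lemma adapts the smoothed maximum of Guzmán and Nemirovski (2015). The norm terms make the argument work for queries of any size.

**Lemma 8.** *Let $u_j$ be a unit vector in the $j$-th factor of $(\mathbb R^d)^k$, for $1\le j\le k$. Let $\Delta>0$, $\rho=\Delta/(4k)$ and $\delta=k^{-3/2}/2$. For $n\le k$, set*

$$\phi_n(w)=\max\Big\{0,\ \max_{j\le n}\big[\langle u_j,w\rangle+(k+1-j)\delta\|w\|+(2-j/k)\Delta\big]\Big\},$$

$$\psi_n(w)=\min_{w'}\Big\{\phi_n(w')+\frac{\|w'-w\|^2}{2\rho}\Big\}.$$

*Then $\psi_n$ is convex, $\|\nabla\psi_n\|\le2$, and $\nabla\psi_n$ is $1/\rho$-Lipschitz. Moreover:*

*(i) $\psi_k\ge0$, and $\psi_k$ vanishes at a point of norm $4\Delta\sqrt k$.*

*(ii) If $|\langle u_j,w\rangle|\le\frac\delta2\|w\|$ for all $j\ge n$, then $\nabla\psi_k(w)=\nabla\psi_n(w)$.*

*(iii) If $|\langle u_k,w\rangle|\le\frac\delta2\|w\|$, then $\psi_k(w)\ge\Delta/2$.*

*Proof.* The function $\phi_n$ is convex and $2$-Lipschitz. The first claims are then standard properties of its Moreau envelope. So are the bounds $\phi_n-2\rho\le\psi_n\le\phi_n$, and the fact that the minimizing $w'$ satisfies $\|w'-w\|\le2\rho$ and $\nabla\psi_n(w)=(w-w')/\rho$.

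(i) At $w=-4\Delta\sum_ju_j$, each bracket is at most $-4\Delta+4\Delta k^{3/2}\delta+2\Delta=0$.

(ii) If $\|w'-w\|\le2\rho$ and $j>n$, then

$$\langle u_j-u_n,w'\rangle\le\delta\|w\|+2\sqrt2\rho\le\delta\|w'\|+\Delta/k.$$

So bracket $j$ is at most bracket $n$, and $\phi_k=\phi_n$ on this ball. Both minimizers lie in the ball, hence they coincide.

(iii) The last bracket is at least $\Delta$, and $2\rho\le\Delta/2$. □
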